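\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ts}{\theta^\star}
\newcommand{\htheta}{\widehat{\theta}}
\newcommand{\bloss}{\overline{\ell}}
\newcommand{\bp}{\overline{p}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\title{Betting on the Optimal Policy:\\ A Union-Bound Analysis of\\ Thompson Sampling for Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of \citet{NOPS22} that Thompson sampling has Bayesian regret at most $\sqrt{2KTH}$ in contextual bandits with $K$ actions, $T$ adversarially chosen contexts, and a prior of entropy $H$. The regret equals the expectation of an importance-weighted sum of prediction errors, which we control with Hoeffding's lemma and one union bound. The argument uses no information ratio, mutual information, relative entropy or formula for the posterior, and it yields the sharper bound $\sqrt{KTH/2}$ for all losses in $[0,1]$. A few more lines recover the other theorems of that paper, including the $\widetilde{O}(\sqrt{dKT})$ bound for logistic bandits.
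\end{abstract}

\section{Introduction}

Thompson sampling plays each action with the posterior probability that it is the best one. The rule goes back to \citet{Tho33} and became a standard tool for contextual bandits after experiments such as those of \citet{CL11}. Its Bayesian analysis owes most to \citet{RvR14,RvR16}. Their second paper introduced the \emph{information ratio}, which compares the squared regret of a round with the information that the round provides about the optimal action.

\citet{NOPS22} carried this method over to adversarial contexts by measuring information about the model parameter $\ts$. Their main result is that, with $K$ actions, binary losses and a countably supported prior, the Bayesian regret after $T$ rounds is at most $\sqrt{2KTH(\ts)}$. Its proof has three parts. The Cauchy--Schwarz inequality splits the regret into a sum of ``lifted'' information ratios and a sum of information gains. A telescoping product of posterior updates bounds the gains by the entropy. Finally, a convex-conjugacy argument, inspired by the decoupling lemma of \citet{Zha21}, bounds each ratio by $2K$.

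The simplest proof we know of is due to \citet{GROS23}, who also improve the bound to $\sqrt{KTH(\ts)/2}$ and allow non-binary losses. They keep all three parts, but use the chain rule of mutual information for the second. For the third, they adapt the argument of \citet{RvR16} by means of the Donsker--Varadhan inequality and Hoeffding's lemma. Recent analyses of related contextual models also go through an information ratio \citep[e.g.,][]{EKG26}.

We show that the decomposition can be skipped altogether. Attach to each parameter a gambler who bets against the agent's loss forecast whenever the agent plays the action that this parameter recommends. Every fixed gambler faces a fair game, and with suitable stakes the expected winnings of the gambler attached to $\ts$ are exactly the regret. A union bound over the gamblers then proves the theorem, with the constant of \citet{GROS23}. Other bets give the remaining theorems of \citet{NOPS22}, as well as a covering-number bound that needs no assumption on the likelihood.

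Section~\ref{sec:preli} fixes the model, and Section~\ref{sec:idea} explains the idea and its origins. The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:analysis}. Section~\ref{sec:conc} discusses the limits of the method.

\paragraph{Notation.} We write $[K]=\{1,\dots,K\}$, $\|\cdot\|$ for the Euclidean norm, and $\mathbb{I}\{\cdot\}$ for indicators. A discrete random variable $U$ with mass function $q$ has entropy $H(U)=\E[\log(1/q(U))]$, which is at most $\log N$ if $U$ takes at most $N$ values. All functions are assumed measurable.

\section{Preliminaries}\label{sec:preli}

We use the model of \citet{NOPS22}, except that losses may take any value in $[0,1]$. A hidden parameter $\ts$ is drawn from a known prior supported on $\Theta_1\subseteq\Theta$. In round $t\in[T]$, an adversary picks a context $X_t$, using the past and its own randomness but not $\ts$. The agent then picks $A_t\in[K]$ and observes a loss $L_t$. Its knowledge before and after seeing this loss is described by
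\[
 \G_t=\sigma(\F_{t-1},X_t,A_t)\qquad\text{and}\qquad \F_t=\sigma(\G_t,L_t),
\]
with $\F_0$ trivial. Given $\G_t$ and $\ts$, the loss has distribution $P_{\ts,X_t,A_t}$, where $P_{\theta,x,a}$ is a known distribution on $[0,1]$ with mean $\ell(\theta,x,a)$. We abbreviate $\ell_t(\theta,a)=\ell(\theta,X_t,a)$ and $\E_t[\cdot]=\E[\,\cdot\mid\F_{t-1},X_t]$.

Let $a_t(\theta)$ minimize $\ell_t(\theta,\cdot)$, with ties broken by a fixed rule,\footnote{Randomized tie-breaking is covered by appending its random seed to the context.} and let $A_t^\star=a_t(\ts)$. The Bayesian regret is
\[
 R_T=\sum_{t=1}^T\E[r_t],\qquad\text{where}\quad r_t=\E_t\bigl[\ell_t(\ts,A_t)-\ell_t(\ts,A_t^\star)\bigr].
\]
Thompson sampling (TS) uses fresh randomness to draw $\theta_t$ from the posterior of $\ts$ given $\F_{t-1}$, and plays $A_t=a_t(\theta_t)$. Since observing $X_t$ does not change the posterior, TS has the following \emph{probability matching} property, which is all that we need to know about it:
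\begin{equation}\label{eq:pm}
 \text{given $(\F_{t-1},X_t)$, $A_t$ is independent of $\ts$ and has the same law $\pi_t$ as $A_t^\star$.}
\end{equation}
In particular, $\pi_t(A_t)$ and $\pi_t(A_t^\star)$ are almost surely positive.

Define the agent's forecast and its prediction error by
\[
 \bloss_t(a)=\E_t[\ell_t(\ts,a)]\qquad\text{and}\qquad \xi_t=\bloss_t(A_t)-L_t.
\]
The independence in~\eqref{eq:pm} gives $\E[L_t\mid\G_t]=\bloss_t(A_t)$. Hoeffding's lemma \citep{Hoe63} states that $\E[e^{\lambda(\E Y-Y)}]\le e^{\lambda^2/8}$ for $Y\in[0,1]$ and $\lambda\in\mathbb{R}$; Appendix~\ref{app:scalar} recalls its short proof. Applied conditionally on $\G_t$, it reads
\begin{equation}\label{eq:hoeffding}
 \E\bigl[e^{\lambda\xi_t-\lambda^2/8}\,\big|\,\G_t\bigr]\le1\qquad\text{for every real-valued $\G_t$-measurable $\lambda$.}
\end{equation}

\section{Regret, importance weights, and prediction errors}\label{sec:idea}

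Think of $\lambda\xi_t$ as the payoff of a bet, with stake $\lambda$, that the loss will fall below the forecast. The bet is fair to anyone who knows only $\G_t$, because the forecast already averages over the unknown $\ts$. We let the gambler attached to $\theta$ stake a multiple of the importance weight
\begin{equation}\label{eq:weight}
 w_t(\theta)=\frac{\mathbb{I}\{A_t=a_t(\theta)\}}{\pi_t(A_t)}.
\end{equation}
For fixed $\theta$, this stake is $\G_t$-measurable. The stake $w_t(\ts)$, on the other hand, uses inside information, and we will see that its expected payoff is $r_t$. Regret is therefore the advantage gained by selecting one fair game out of many.

The apparent obstacle is that TS has no forced exploration, so the weights can be arbitrarily large. We avoid it by keeping the penalty $\lambda^2/8$ of~\eqref{eq:hoeffding} inside the exponent until after the union bound. Only the penalty of the selected gambler then has to be paid, and probability matching bounds the second moment of $w_t(\ts)$ by $K$.

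The ingredients have a long history. Importance weights indexed by policies come from \citet{ACFS02}, and the second-moment calculation also underlies the work of \citet{DHKKLRZ11} and the decoupling lemma of \citet{Zha21}. Closest to us, \citet{ZL19} express the Bayesian regret of TS through importance-weighted losses, and our regret identity is a centered, contextual version of their first step. They continue by bounding the stability of mirror descent and telescoping Bregman divergences between successive posterior means. That inside information is worth at most its entropy is an insight of \citet{Kel56}, and \citet{RZ20} bound the bias of a selected statistic in the same spirit. Our Lemma~\ref{lem:union} is the standard weighted union bound \citep[cf.][]{McA99}, taken in expectation. What we contribute is the observation that this bound, applied to the stakes~\eqref{eq:weight}, already proves the regret theorem.

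The saving over the information-theoretic proofs has a simple explanation. They change measure in every round, so they must introduce a divergence, compare it with that round's regret, and then add the divergences up. We compare the selected gambler with the fixed ones only once, at the end. At that point it suffices to note that a sum of nonnegative terms is at least as large as any one of them.

\section{Main results}\label{sec:results}

Our first theorem contains the main result of \citet{NOPS22}, namely their Theorem~1 combined with their Lemma~1, and hence also their Theorem~3. In this form it is Corollary~1 of \citet{GROS23}.

\begin{thm}\label{th:main}
If $\Theta_1$ is countable, then TS satisfies
\[
 R_T\le\sqrt{KTH(\ts)/2}.
\]
In particular, $R_T\le\sqrt{KT\log(N)/2}$ when $|\Theta_1|=N$.
\end{thm}

The whole proof is in Section~\ref{sec:proof_main}, and it does not depend on any of the statements below.

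\subsection{General priors and logistic bandits}

For an arbitrary prior, it is enough that the mean losses can be approximated by a finite family.

\begin{thm}\label{th:cover}
Let $\htheta$ be a function of $\ts$ taking at most $N$ values in $\Theta$. Suppose that, almost surely, $|\ell(\ts,x,a)-\ell(\htheta,x,a)|\le\varepsilon$ for all $x$ and $a$. Then TS satisfies
\[
 R_T\le\sqrt{KT\bigl(\tfrac12\log N+T\varepsilon^2\bigr)}.
\]
\end{thm}

In a logistic bandit, the losses are binary with mean $\ell(\theta,x,a)=1/(1+e^{-f_\theta(x,a)})$. Covering a Euclidean ball gives the following consequence (see Appendix~\ref{app:logistic}).

\begin{cor}\label{cor:logistic}
Consider a logistic bandit with $\Theta_1\subseteq\{\theta\in\mathbb{R}^d:\|\theta\|\le S\}$, in which $\theta\mapsto f_\theta(x,a)$ is $C$-Lipschitz for all $x$ and $a$, where $C>0$. Then TS satisfies
\[
 R_T\le\sqrt{\tfrac12KT\bigl(d\log(1+SC\sqrt{T})+\tfrac12\bigr)}.
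\]
\end{cor}

This implies the bound $\sqrt{2KT(d\log(2SCT+1)+1)}$ in Theorem~4 of \citet{NOPS22}. Their Corollary~1, on linear logits with features of norm at most $B$, is the case $C=B$.

\subsection{Recovering the bounds based on the lifted information ratio}

Theorems~1 and~2 of \citet{NOPS22} are stated under an arbitrary bound on the lifted information ratio. To show that nothing is lost, we derive them in that form too. For binary losses, set
\[
 p_t(\theta,y)=P_{\theta,X_t,A_t}(y),\qquad \bp_t(y)=\mathbb{P}[L_t=y\mid\G_t],\qquad I_t=\E_t\left[\log\frac{p_t(\ts,L_t)}{\bp_t(L_t)}\right].
\]
Here $I_t$ is their information gain, and their ratio is $r_t^2/I_t$.

\begin{thm}\label{th:ratio}
Let the losses be binary, and let $\rho>0$ be such that TS satisfies $r_t^2\le\rho I_t$ almost surely for all $t$.
\begin{enumerate}
\item[(a)] If $\Theta_1$ is countable, then $R_T\le\sqrt{\rho TH(\ts)}$.
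\item[(b)] Let $\varrho$ be a metric on $\Theta$ with $|\log P_{\theta,x,a}(y)-\log P_{\theta',x,a}(y)|\le C\varrho(\theta,\theta')$ for all $\theta,\theta'\in\Theta_1$ and all $x,a,y$. For any $\varepsilon>0$, if $\mathcal{N}_\varepsilon$ balls of radius $\varepsilon$ cover $\Theta_1$, then $R_T\le\sqrt{\rho T(\log\mathcal{N}_\varepsilon+2\varepsilon CT)}$.
\end{enumerate}
Moreover, one can always take $\rho=K/2$.
\end{thm}

For part~(a) taken alone, the chain-rule proof of \citet{GROS23} is about as short as ours. The benefit here is that the same argument gives part~(b) for arbitrary priors, without posterior densities.

\section{Analysis}\label{sec:analysis}

Each theorem comes from one application of the following union bound. The index $U$ may depend on the history in any way.

\begin{lemma}\label{lem:union}
Let $U$ be a random element of a countable set. For each $u$ in this set and each $t\in[T]$, let $Z_t(u)\in[-\infty,\infty)$ be $\F_t$-measurable with $\E[e^{Z_t(u)}\mid\G_t]\le1$. If every $Z_t(U)$ is integrable, then $\sum_t\E[Z_t(U)]\le H(U)$.
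\end{lemma}

\begin{proof}
We may assume $H(U)<\infty$. Let $q$ be the mass function of $U$, and let $M(u)=\prod_te^{Z_t(u)}$. The tower rule gives $\E[M(u)]\le1$ for each fixed $u$. Bounding one term by the whole sum and using Jensen's inequality,
\[
 \sum_t\E[Z_t(U)]-H(U)=\E\bigl[\log\bigl(q(U)M(U)\bigr)\bigr]\le\log\E\Bigl[\sum_uq(u)M(u)\Bigr]\le0.\qedhere
\]
\end{proof}

\subsection{The proof of Theorem~\ref{th:main}}\label{sec:proof_main}

We compute two moments of the weight~\eqref{eq:weight} at $\ts$:
\begin{align}
 \E_t[w_t(\ts)\,\xi_t]&=\E_t\bigl[\bloss_t(A_t^\star)-\ell_t(\ts,A_t^\star)\bigr]=r_t,\label{eq:first}\\
 \E_t[w_t(\ts)^2]&=\E_t\bigl[1/\pi_t(A_t^\star)\bigr]\le K.\label{eq:second}
\end{align}
In each line, the first step averages over $L_t$ and $A_t$ with $\ts$ held fixed; by~\eqref{eq:pm}, the event $A_t=A_t^\star$ then has probability $\pi_t(A_t^\star)$. The second step uses that $A_t^\star$ has law $\pi_t$. In~\eqref{eq:first}, this gives $\E_t[\bloss_t(A_t^\star)]=\E_t[\bloss_t(A_t)]=\E_t[\ell_t(\ts,A_t)]$. In~\eqref{eq:second}, it shows that each action of positive probability contributes $1$.

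Fix $\eta>0$ and let $Z_t(\theta)=\eta w_t(\theta)\xi_t-\eta^2w_t(\theta)^2/8$. These variables satisfy the condition of Lemma~\ref{lem:union} by~\eqref{eq:hoeffding}, and $Z_t(\ts)$ is integrable by~\eqref{eq:second}. Taking $U=\ts$, we obtain
\[
 \eta R_T-\frac{\eta^2KT}{8}\le\sum_t\E[Z_t(\ts)]\le H(\ts).
\]
Hence $R_T\le\inf_{\eta>0}\{H(\ts)/\eta+\eta KT/8\}=\sqrt{KTH(\ts)/2}$.\qed

\paragraph{Remark.} Since $\E_t[\xi_t]=0$ and $\E_t[w_t(\ts)]=1$, replacing $w_t$ by $w_t-1$ preserves~\eqref{eq:first} and lowers the bound in~\eqref{eq:second} by one. Thus $K$ can be replaced by $K-1$ in all our bounds.

\subsection{The proof of Theorem~\ref{th:cover}}\label{sec:proof_cover}

Here we pass through the squared forecast error, following an idea of \citet{FR20} and \citet{Zha21}. Let $\Delta_t(\theta)=\bloss_t(A_t)-\ell_t(\theta,A_t)$, so that $\E[\xi_t\mid\G_t,\ts]=\Delta_t(\ts)$. By~\eqref{eq:first}, \eqref{eq:second} and the Cauchy--Schwarz inequality, none of which requires a countable prior,
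\begin{equation}\label{eq:cs}
 r_t^2=\bigl(\E_t[w_t(\ts)\Delta_t(\ts)]\bigr)^2\le K\,\E_t[\Delta_t(\ts)^2].
\end{equation}
Take $Z_t(\theta)=4\Delta_t(\theta)\xi_t-2\Delta_t(\theta)^2$, the usual exponent in the analysis of least squares. It is the case $\lambda=4\Delta_t(\theta)$ of~\eqref{eq:hoeffding}, so Lemma~\ref{lem:union} with $U=\htheta$ gives
\[
 \log N\ge\sum_t\E[Z_t(\htheta)]=2\sum_t\E\Bigl[\Delta_t(\ts)^2-\bigl(\Delta_t(\ts)-\Delta_t(\htheta)\bigr)^2\Bigr]\ge2\sum_t\E[\Delta_t(\ts)^2]-2T\varepsilon^2.
\]
Therefore $R_T^2\le T\sum_t\E[r_t^2]\le KT(\frac12\log N+T\varepsilon^2)$.\qed

\subsection{The proof of Theorem~\ref{th:ratio}}\label{sec:proof_ratio}

Take $Z_t(\theta)=\log\bigl(p_t(\theta,L_t)/\bp_t(L_t)\bigr)$. Then
\[
 \E[e^{Z_t(\theta)}\mid\G_t]=\sum_{y:\,\bp_t(y)>0}p_t(\theta,y)\le1.
\]
The variable $Z_t(\ts)$ is integrable, because $-\log p_t(\ts,L_t)$ and $-\log\bp_t(L_t)$ are nonnegative with mean at most $\log2$. By the hypothesis on $\rho$,
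\[
 R_T^2\le T\sum_t\E[r_t^2]\le\rho T\sum_t\E[Z_t(\ts)].
\]
Lemma~\ref{lem:union} with $U=\ts$ now gives~(a).

For~(b), choose a point of $\Theta_1$ in each ball that meets $\Theta_1$. Let $U$ be the point chosen in the first ball containing $\ts$. Then $|Z_t(\ts)-Z_t(U)|\le2\varepsilon C$, and Lemma~\ref{lem:union} gives $\sum_t\E[Z_t(\ts)]\le\log\mathcal{N}_\varepsilon+2\varepsilon CT$.

Finally, $\E[Z_t(\ts)\mid\G_t,\ts]$ is the relative entropy between the Bernoulli distributions with means $\ell_t(\ts,A_t)$ and $\bloss_t(A_t)$. By Pinsker's inequality (Appendix~\ref{app:scalar}), it is at least $2\Delta_t(\ts)^2$. Thus~\eqref{eq:cs} yields $r_t^2\le KI_t/2$.\qed

\section{Conclusion}\label{sec:conc}

The entropy bound for contextual Thompson sampling follows from two moments of one importance weight, Hoeffding's lemma, and a union bound. The factor $K$ is the second moment of the weight, and $H(\ts)$ is the price of the union bound. The proof never needs to follow how the posterior evolves.

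Our weights ignore any structure among the actions. Accordingly, we have not revisited the additional estimates of the information ratio in Lemmas~2, 3 and~5 of \citet{NOPS22}, which concern linear losses, Gaussian models and small losses. It would be interesting to know whether stakes that exploit such structure can reduce the dependence on $K$ for logistic bandits.

\begin{thebibliography}{99}

\bibitem[Auer et~al.(2002)]{ACFS02}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire.
The nonstochastic multiarmed bandit problem.
\emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

\bibitem[Chapelle and Li(2011)]{CL11}
O.~Chapelle and L.~Li.
An empirical evaluation of Thompson sampling.
In \emph{Advances in Neural Information Processing Systems}, 2011.

\bibitem[Dud\'ik et~al.(2011)]{DHKKLRZ11}
M.~Dud\'ik, D.~Hsu, S.~Kale, N.~Karampatziakis, J.~Langford, L.~Reyzin, and T.~Zhang.
Efficient optimal learning for contextual bandits.
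In \emph{Uncertainty in Artificial Intelligence}, 2011.

\bibitem[Elahi et~al.(2026)]{EKG26}
M.~Q. Elahi, M.~Kocaoglu, and M.~Ghasemi.
Information-directed sampling for causal bandits.
arXiv:2607.15577, 2026.

\bibitem[Foster and Rakhlin(2020)]{FR20}
D.~J. Foster and A.~Rakhlin.
Beyond UCB: Optimal and efficient contextual bandits with regression oracles.
In \emph{International Conference on Machine Learning}, 2020.

\bibitem[Gouverneur et~al.(2023)]{GROS23}
A.~Gouverneur, B.~Rodr\'iguez-G\'alvez, T.~J. Oechtering, and M.~Skoglund.
Thompson sampling regret bounds for contextual bandits with sub-Gaussian rewards.
In \emph{IEEE International Symposium on Information Theory}, 2023. arXiv:2304.13593.

\bibitem[Hoeffding(1963)]{Hoe63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[Kelly(1956)]{Kel56}
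J.~L. Kelly, Jr.
A new interpretation of information rate.
\emph{Bell System Technical Journal}, 35(4):917--926, 1956.

\bibitem[McAllester(1999)]{McA99}
D.~A. McAllester.
Some PAC-Bayesian theorems.
\emph{Machine Learning}, 37(3):355--363, 1999.

\bibitem[Neu et~al.(2022)]{NOPS22}
G.~Neu, J.~Olkhovskaya, M.~Papini, and L.~Schwartz.
Lifting the information ratio: An information-theoretic analysis of Thompson sampling for contextual bandits.
In \emph{Advances in Neural Information Processing Systems}, 2022. arXiv:2205.13924.

\bibitem[Russo and Van~Roy(2014)]{RvR14}
D.~Russo and B.~Van~Roy.
Learning to optimize via posterior sampling.
\emph{Mathematics of Operations Research}, 39(4):1221--1243, 2014.

\bibitem[Russo and Van~Roy(2016)]{RvR16}
D.~Russo and B.~Van~Roy.
An information-theoretic analysis of Thompson sampling.
\emph{Journal of Machine Learning Research}, 17(68):1--30, 2016.

\bibitem[Russo and Zou(2020)]{RZ20}
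D.~Russo and J.~Zou.
How much does your data exploration overfit? Controlling bias via information usage.
\emph{IEEE Transactions on Information Theory}, 66(1):302--323, 2020. arXiv:1511.05219.

\bibitem[Thompson(1933)]{Tho33}
W.~R. Thompson.
On the likelihood that one unknown probability exceeds another in view of the evidence of two samples.
\emph{Biometrika}, 25:285--294, 1933.

\bibitem[Zhang(2021)]{Zha21}
T.~Zhang.
Feel-good Thompson sampling for contextual bandits and reinforcement learning.
arXiv:2110.00871, 2021.

\bibitem[Zimmert and Lattimore(2019)]{ZL19}
J.~Zimmert and T.~Lattimore.
Connections between mirror descent, Thompson sampling and the information ratio.
In \emph{Advances in Neural Information Processing Systems}, 2019. arXiv:1905.11817.

\end{thebibliography}

\appendix

\section{Omitted proofs}

\subsection{The proof of Corollary~\ref{cor:logistic}}\label{app:logistic}

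Let $\delta=2/(C\sqrt T)$, and take a maximal subset of $\Theta_1$ whose points are more than $\delta$ apart. The balls of radius $\delta/2$ around these points are disjoint and lie in a ball of radius $S+\delta/2$. Comparing volumes, there are at most $(1+2S/\delta)^d=(1+SC\sqrt T)^d$ points. Let $\htheta$ be the first of them within distance $\delta$ of $\ts$; one exists by maximality. The function $z\mapsto1/(1+e^{-z})$ is $\frac14$-Lipschitz, so Theorem~\ref{th:cover} applies with $\varepsilon=C\delta/4$, for which $T\varepsilon^2=\frac14$.\qed

\subsection{Two textbook inequalities}\label{app:scalar}

\paragraph{Hoeffding's lemma.} For $Y\in[0,1]$, let $\psi(\lambda)=\log\E[e^{\lambda(\E Y-Y)}]$, so that $\psi(0)=\psi'(0)=0$. The second derivative $\psi''(\lambda)$ is the variance of $Y$ under the law reweighted in proportion to $e^{-\lambda Y}$. It is at most $\frac14$ because $|Y-\frac12|\le\frac12$. Hence $\psi(\lambda)\le\lambda^2/8$.\qed

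\paragraph{Pinsker's inequality.} This is used only for the last sentence of Theorem~\ref{th:ratio}. For $q\in(0,1)$, the function $g(p)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$ satisfies $g(q)=g'(q)=0$ and $g''(p)=\frac1{p(1-p)}\ge4$. Hence $g(p)\ge2(p-q)^2$ on $[0,1]$. For $q\in\{0,1\}$, either $p=q$ or $g(p)=\infty$, and the inequality holds as well.\qed

\end{document}
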